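\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dr}{\triangle\mathbf{r}}
\newcommand{\tr}{\tilde{\mathbf{r}}}
\newcommand{\Lat}{\mathcal{L}}
\DeclareMathOperator{\fr}{frac}

\begin{document}

\title{A Short Proof of the Robust Multidimensional Chinese Remainder Theorem for General Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust multidimensional Chinese remainder theorem (MD-CRT) of Xiao, Huo, and Xia concerns an integer vector that lies in a prescribed range and is observed through erroneous remainders modulo arbitrary nonsingular integer matrices. It gives a necessary and sufficient condition for their algorithm to find all the folding vectors, and an error bound that implies this condition. The existing proof rests on the error-free MD-CRT, which merges the congruences one at a time, and on a case analysis. In this paper, we derive the whole theorem from one identity: the inverse of a least common right multiple of the moduli is a combination of the inverses of the moduli with integer matrix coefficients. This is a matrix form of an identity used for integers by Ore and by Xu. It takes a few lines to prove, and it reduces solving the congruences to taking one fractional part. Necessity is read off the output of the algorithm, with no cases. A short check covers the original cascaded implementation. The same argument treats real vectors when the moduli are integer matrices up to a common real left factor.
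\end{abstract}

\begin{IEEEkeywords}
Bezout identity, Chinese remainder theorem (CRT), integer matrices, lattices, robust reconstruction.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
The Chinese remainder theorem (CRT) recovers a nonnegative integer from its remainders, provided that the integer is smaller than the least common multiple of the moduli. In applications such as phase unwrapping and frequency estimation from undersampled waveforms, the remainders are measured in noise, and a slight error in one of them can move the CRT solution far away. The robust CRT \cite{wang,multistage} uses the common factors of the moduli to find the quotients (folding numbers) exactly when the errors are small enough. The integer is then known as precisely as its remainders are.

For multidimensional (MD) signals, the unknown is an integer vector and the moduli are integer matrices. Xiao, Xia, and Wang \cite{mdcrt} established the error-free MD-CRT for arbitrary nonsingular moduli by a cascade that absorbs one congruence per stage. Under commutativity and coprimeness assumptions, they also gave explicit formulas and a robust MD-CRT. Xiao, Huo, and Xia \cite[Theorem 1]{general} then obtained the robust MD-CRT for arbitrary nonsingular moduli, on which Guo and Xia \cite{guo} have recently built a multi-stage scheme. The proof in \cite{general} is the only one that we know of. It invokes the error-free MD-CRT in both directions, and divides the necessity part into two cases. The proof of the MD-CRT in \cite{mdcrt} draws in turn on Bezout's theorem for pairs of matrices, on the description of a least common right multiple (lcrm) as an intersection of lattices, on a lemma about iterated lcrm's, and on a separate uniqueness argument.

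In this paper, we give a short, self-contained proof of \cite[Theorem 1]{general}, with the same moduli, norms, reconstruction range, and error bound. There are two simplifications. First, the identity $\R^{-1}=\sum_i\mb{C}_i\M_i^{-1}$, where $\R$ is an lcrm of the moduli $\M_i$ and the $\mb{C}_i$ are integer matrices, replaces the MD-CRT and its supporting results. It handles all the congruences at once and gives their solution as a fractional part. Second, the lattice points chosen by the algorithm are differences of its outputs, so correct outputs force correct choices. This settles necessity without looking at the congruences.

The first idea has a scalar precedent. Ore \cite{ore} solved congruences with non-coprime integer moduli through a relation $\sum_i c_iR/M_i=1$. Xu \cite[Sec.~3.1]{xu} used this relation to simplify the computation of the folding numbers in the robust 1-D CRT, and his treatment is the closest to ours. For matrices, the identity expresses the standard fact that the dual of an intersection of full-rank integer lattices is the sum of their duals. Our contribution is to show that, written with inverses, the scalar method needs no commutativity, and to combine it with the direct necessity argument. The theorem, the closest-point step and its translation to the origin, and the final averaging are due to \cite{mdcrt,general}.

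Section \ref{sec2} collects the definitions, and Section \ref{sec3} describes the algorithms of \cite{mdcrt,general}. The entire proof is in Section \ref{sec4}. Section \ref{sec5} passes to real vectors and matrices, and Section \ref{sec7} concludes.

\textit{Notations}: Matrices (bold capitals) are $D\times D$, and vectors (bold lowercase) have $D$ entries. The floor $\lfloor\mb{y}\rfloor$ is taken entry by entry, and $\fr(\mb{y})=\mb{y}-\lfloor\mb{y}\rfloor\in[0,1)^D$. An arbitrary norm $\lVert\cdot\rVert$ on $\mathbb{R}^D$ is fixed throughout.

\section{Preliminaries}\label{sec2}
We need four definitions and one textbook fact.

1) \textit{Lattice}: A nonsingular real matrix $\M$ generates the lattice $\Lat(\M)=\M\mathbb{Z}^D$. Its minimum distance $\lambda_{\Lat(\M)}$ is the least norm of a nonzero lattice point.

2) \textit{Remainder}: For real vectors, $\mb{y}\equiv\mb{a}\bmod\M$ means $\M^{-1}(\mb{y}-\mb{a})\in\mathbb{Z}^D$. The folding vector of $\mb{y}$ is $\lfloor\M^{-1}\mb{y}\rfloor$, and its remainder is
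\begin{equation}\label{rem}
\langle\mb{y}\rangle_{\M}=\mb{y}-\M\lfloor\M^{-1}\mb{y}\rfloor=\M\fr(\M^{-1}\mb{y}).
\end{equation}
We write $\mathcal{N}(\M)=\mathbb{Z}^D\cap\M[0,1)^D$.

3) \textit{Divisor}: A nonsingular integer matrix $\mb{G}$ is a left divisor of $\M$ if $\mb{G}^{-1}\M$ is an integer matrix, in which case $\Lat(\M)\subseteq\Lat(\mb{G})$. A greatest common left divisor (gcld) of two matrices is a common left divisor of which every common left divisor is a left divisor.

4) \textit{Multiple}: A common right multiple (crm) of nonsingular integer matrices $\M_1,\dots,\M_L$ is a nonsingular matrix that can be written, for each $i$, as $\M_i\mb{K}_i$ with an integer matrix $\mb{K}_i$. A crm $\R$ is an lcrm if every crm equals $\R\mb{U}$ for some integer matrix $\mb{U}$.

5) \textit{Existence of a basis} \cite[Sec.~4.1]{schrijver}: If finitely many rational row vectors span $\mathbb{R}^D$, then the additive group that they generate is also generated by $D$ linearly independent vectors. Such a basis is found by clearing denominators and reducing to echelon form with Euclid's algorithm.

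\section{Previous Algorithms for the (Robust) MD-CRT}\label{sec3}
Let $\M_1,\dots,\M_L$, $L\geq2$, be nonsingular integer matrices, and let $\R$ be any of their lcrm's. This section only specifies the algorithms. Their correctness is not assumed.

\subsection{MD-CRT}
The error-free problem is to compute $\langle\x\rangle_{\R}$ from vectors $\mb{a}_i$ such that
\begin{equation}\label{system}
\x\equiv\mb{a}_i\bmod\M_i\quad\text{for }1\leq i\leq L.
\end{equation}
The cascade of \cite{mdcrt,general} works with precomputed matrices: an lcrm $\R_i$ of $\M_1,\dots,\M_{i-1}$, where $\R_2=\M_1$ and $\R_{L+1}=\R$; a gcld $\mb{G}_i$ of $\R_i$ and $\M_i$; and integer matrices $\mb{P}_i,\mb{Q}_i$ with $\R_i\mb{P}_i+\M_i\mb{Q}_i=\mb{G}_i$. It starts from $\mb{z}_1=\mb{a}_1$, computes
\begin{equation}\label{cascade}
\mb{z}_i=\left\langle\mb{z}_{i-1}+\R_i\mb{P}_i\mb{G}_i^{-1}(\mb{a}_i-\mb{z}_{i-1})\right\rangle_{\R_{i+1}}
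\end{equation}
for $2\leq i\leq L$, and returns $\mb{z}_L$.

\subsection{Robust MD-CRT}
Let $\mb{m}\in\mathbb{Z}^D$ have folding vector $\mb{n}_i$ and remainder $\mb{r}_i$ modulo $\M_i$, and put $\x_i=\M_i\mb{n}_i$. The observations are
\begin{equation}\label{obs}
\tr_i=\mb{r}_i+\dr_i=\mb{m}-\x_i+\dr_i\quad\text{for }1\leq i\leq L,
\end{equation}
where the errors $\dr_i$ are unknown. Let $\M_{ij}$ be a gcld of $\M_i$ and $\M_j$, and fix a reference index $l_0$. \textbf{Algorithm \ref{algo}} estimates the $\x_i$ and then $\mb{m}$. With the cascade in Step 2, it is \cite[Algorithm 1]{general}, whose two precomputation steps are omitted here. The alternative (\ref{formula}) is derived in the next section.

\begin{algorithm}[!ht]
\caption{}\label{algo}
\begin{algorithmic}[1]
\STATE For each $j\neq l_0$, choose a point $\mb{v}_j$ of $\Lat(\M_{l_0j})$ closest to $\tr_j-\tr_{l_0}$. Put $\mb{v}_{l_0}=\mb{0}$.
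\STATE Apply formula (\ref{formula}), or the cascade (\ref{cascade}), to the inputs $\mb{a}_i=\mb{v}_i$. Call the result $\tilde{\x}_{l_0}$.
\STATE Put $\tilde{\x}_j=\tilde{\x}_{l_0}-\mb{v}_j$ for $j\neq l_0$, and $\tilde{\mb{m}}=\frac1L\sum_{i=1}^L(\tilde{\x}_i+\tr_i)$.
\end{algorithmic}
\end{algorithm}

We call a run \textit{accurate} if $\tilde{\x}_i=\x_i$ for all $i$. The algorithm \textit{accurately determines} $\{\M_i\mb{n}_i\}_{i=1}^L$ if the run is accurate however ties are broken in Step 1.

\section{Robust MD-CRT for General Moduli from One Identity}\label{sec4}
The $i$-th congruence in (\ref{system}) specifies $\M_i^{-1}\x$ up to an integer vector. By (\ref{rem}), what we want is $\R^{-1}\x$ up to an integer vector. It is therefore enough to express $\R^{-1}$ through the $\M_i^{-1}$ with integer coefficients.

\begin{lemma}\label{lem}
For any nonsingular integer matrices $\M_1,\dots,\M_L$ and any lcrm $\R$ of them, there are integer matrices $\mb{C}_i$ with
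\begin{equation}\label{identity}
\R^{-1}=\sum_{i=1}^L\mb{C}_i\M_i^{-1}.
\end{equation}
Consequently, every solution $\x$ of (\ref{system}) satisfies
\begin{equation}\label{formula}
\langle\x\rangle_{\R}=\R\fr\left(\sum_{i=1}^L\mb{C}_i\M_i^{-1}\mb{a}_i\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let the rows of $\mb{S}$ be a basis of the group generated by the rows of $\M_1^{-1},\dots,\M_L^{-1}$. Then
\[
\M_i^{-1}=\mb{K}_i\mb{S}\quad\text{and}\quad\mb{S}=\sum\nolimits_i\mb{B}_i\M_i^{-1}
\]
for integer matrices $\mb{K}_i,\mb{B}_i$. The first relation says that $\mb{S}^{-1}=\M_i\mb{K}_i$ is a crm, so $\mb{S}^{-1}=\R\mb{U}$ for an integer matrix $\mb{U}$. Thus $\R^{-1}=\mb{U}\mb{S}$, which is (\ref{identity}) with $\mb{C}_i=\mb{U}\mb{B}_i$. The sum in (\ref{formula}) then differs from $\R^{-1}\x$ by the integer vector $\sum_i\mb{C}_i\M_i^{-1}(\x-\mb{a}_i)$, so the two have the same fractional part.
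\end{IEEEproof}

We can now prove the theorem of Xiao, Huo, and Xia.

\begin{theorem}\label{thm}
Let $\M_1,\dots,\M_L$ be arbitrary nonsingular integer matrices, $\R$ any lcrm of them, and $l_0$ any index. Suppose that $\mb{m}\in\mathbb{Z}^D$ satisfies
\begin{equation}\label{range}
\lfloor\M_{l_0}^{-1}\mb{m}\rfloor\in\mathcal{N}(\M_{l_0}^{-1}\R).
\end{equation}
Then \textbf{Algorithm \ref{algo}}, with either form of Step 2, accurately determines $\{\M_i\mb{n}_i\}_{i=1}^L$ if and only if, for every $j\neq l_0$,
\begin{equation}\label{iff}
\begin{gathered}
\mb{0}\text{ is the only point of }\Lat(\M_{l_0j})\\
\text{closest to }\dr_j-\dr_{l_0}.
\end{gathered}
\end{equation}
If $\lVert\dr_i\rVert\leq\tau$ for all $i$, then (\ref{iff}) holds whenever
\begin{equation}\label{bound}
\tau<\min_{j\neq l_0}\frac{\lambda_{\Lat(\M_{l_0j})}}{4},
\end{equation}
and every accurate run gives $\lVert\tilde{\mb{m}}-\mb{m}\rVert\leq\tau$. In particular, when $l_0$ maximizes the right side of (\ref{bound}), it suffices that $\tau<\max_i\min_{j\neq i}\lambda_{\Lat(\M_{ij})}/4$.
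\end{theorem}
\begin{IEEEproof}
Let Step 2 use (\ref{formula}). Put $\mb{d}_j=\x_{l_0}-\x_j$ and $\mb{e}_j=\dr_j-\dr_{l_0}$. We claim that
\begin{equation}\label{claim}
\text{a run is accurate}\iff\mb{v}_j=\mb{d}_j\text{ for all }j.
\end{equation}
In an accurate run, Step 3 gives $\mb{v}_j=\tilde{\x}_{l_0}-\tilde{\x}_j=\mb{d}_j$. Conversely, if $\mb{v}_j=\mb{d}_j$ for all $j$, then $\x_{l_0}\equiv\mb{v}_j\bmod\M_j$ for all $j$, so Step 2 returns $\langle\x_{l_0}\rangle_{\R}$ by Lemma \ref{lem}. This is $\x_{l_0}$, since (\ref{range}) says that $\R^{-1}\x_{l_0}\in[0,1)^D$. Step 3 then returns $\x_{l_0}-\mb{d}_j=\x_j$, which proves (\ref{claim}).

For $j\neq l_0$, we have $\tr_j-\tr_{l_0}=\mb{d}_j+\mb{e}_j$ by (\ref{obs}), and $\mb{d}_j\in\Lat(\M_{l_0j})$ because this lattice contains $\x_{l_0}$ and $\x_j$. The possible values of $\mb{v}_j-\mb{d}_j$ are therefore exactly the lattice points closest to $\mb{e}_j$. By (\ref{claim}), all runs are accurate if and only if (\ref{iff}) holds for every $j\neq l_0$.

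Under (\ref{bound}), each nonzero $\mb{h}\in\Lat(\M_{l_0j})$ satisfies
\[
\lVert\mb{h}-\mb{e}_j\rVert\geq\lVert\mb{h}\rVert-2\tau>2\tau\geq\lVert\mb{e}_j\rVert,
\]
which gives (\ref{iff}). In an accurate run, $\tilde{\mb{m}}-\mb{m}=\frac1L\sum_i\dr_i$ by (\ref{obs}), and this has norm at most $\tau$. The theorem is thus proved for (\ref{formula}).

To cover the cascade as well, we need only check that it too returns $\langle\x\rangle_{\R}$ when $\x$ solves (\ref{system}), as nothing else about Step 2 was used. Suppose that $\mb{z}_{i-1}\equiv\x\bmod\R_i$, which is true for $i=2$. Then $\mb{k}=\mb{G}_i^{-1}(\mb{a}_i-\x)+\mb{G}_i^{-1}(\x-\mb{z}_{i-1})$ is an integer vector. As in \cite{mdcrt}, the vector being reduced in (\ref{cascade}) has the two forms
\[
\mb{z}_{i-1}+\R_i\mb{P}_i\mb{k}=\mb{a}_i-\M_i\mb{Q}_i\mb{k}.
\]
Hence it solves the first $i$ congruences of (\ref{system}), as $\x$ does. Lemma \ref{lem} for these $i$ moduli gives $\mb{z}_i=\langle\x\rangle_{\R_{i+1}}$, and by induction $\mb{z}_L=\langle\x\rangle_{\R}$.
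\end{IEEEproof}

\textit{Remark}: Condition (\ref{iff}) is the condition ``$\mb{0}=\arg\min$'' of \cite{general}, where the minimizer is likewise understood to be unique. If there are ties, (\ref{claim}) tells which individual runs succeed. The necessity argument never asks what Step 2 does with wrong inputs, so it does not matter whether those inputs form a solvable system. The proof also does not require the moduli to be distinct, or $\tr_i$ to lie in $\mathcal{N}(\M_i)$.

\textit{Remark}: One row reduction of the stacked inverses $\M_i^{-1}$ yields $\mb{S}$ and the $\mb{B}_i$, and then $\mb{C}_i=\R^{-1}\mb{S}^{-1}\mb{B}_i$. It also produces an lcrm, namely $\mb{S}^{-1}$, because $\mb{S}\mb{T}=\sum_i\mb{B}_i\M_i^{-1}\mb{T}$ is an integer matrix for every crm $\mb{T}$. Formula (\ref{formula}) thus needs none of the intermediate matrices of the cascade.

We illustrate the formula on a pair of moduli and a vector taken from the simulations in \cite{general}.

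\begin{example}
Let $\M_i=\M\bm{\Gamma}_i$ for $i=1,2$, where
\[
\M=\begin{pmatrix}48&20\\8&40\end{pmatrix},\ \
\bm{\Gamma}_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\ \
\bm{\Gamma}_2=\begin{pmatrix}2&2\\1&3\end{pmatrix}.
\]
Here $\bm{\Gamma}_1$ and $\bm{\Gamma}_2$ do not commute, and $\M_{12}=\M$. Identity (\ref{identity}) holds with
\[
\R=\M\begin{pmatrix}2&2\\1&7\end{pmatrix}=\begin{pmatrix}116&236\\56&296\end{pmatrix},
\]
\[
\mb{C}_1=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\quad
\mb{C}_2=\begin{pmatrix}1&2\\0&-1\end{pmatrix}.
\]
Take $l_0=1$, the Euclidean norm, and $\mb{m}=(443,388)^T$. The remainders are $(179,124)^T$ and $(247,172)^T$. Suppose that we observe $\tr_1=(173,128)^T$ and $\tr_2=(251,178)^T$, so that $\tau=\sqrt{52}$, which is below $\lambda_{\Lat(\M)}/4=\sqrt{113}$.

Step 1 moves $\tr_2-\tr_1=(78,50)^T$ to $\mb{v}_2=(68,48)^T$. In Step 2, $\mb{C}_2\M_2^{-1}\mb{v}_2=(3/4,-1/4)^T$, and so
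\[
\tilde{\x}_1=\R\,(3/4,3/4)^T=(264,264)^T=\x_1.
\]
Step 3 gives $\tilde{\x}_2=(196,216)^T=\x_2$ and $\tilde{\mb{m}}=(442,393)^T$, whose error is $\sqrt{26}\leq\tau$.\hfill$\blacksquare$
\end{example}

\section{Extension to Real Vectors and Matrices}\label{sec5}
Identity (\ref{identity}) survives when all the moduli and $\R$ are multiplied on the left by one nonsingular real matrix. This yields the real-valued result of \cite[Sec.~V]{general}.

\begin{corollary}
Let $\M$ be a nonsingular real matrix. Let $\bm{\Psi}_1,\dots,\bm{\Psi}_L$ be nonsingular integer matrices with an lcrm $\bm{\Psi}$, pairwise gcld's $\bm{\Psi}_{ij}$, and coefficients $\mb{C}_i$ from Lemma \ref{lem}. Put
\[
\M_i=\M\bm{\Psi}_i,\quad\M_{ij}=\M\bm{\Psi}_{ij},\quad\R=\M\bm{\Psi}.
\]
Then the conclusions of Theorem \ref{thm}, with (\ref{formula}) in Step 2, hold for real errors and every $\mb{m}\in\mathbb{R}^D$ that satisfies (\ref{range}).
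\end{corollary}
\begin{IEEEproof}
Multiplying $\bm{\Psi}^{-1}=\sum_i\mb{C}_i\bm{\Psi}_i^{-1}$ on the right by $\M^{-1}$ gives (\ref{identity}), and hence (\ref{formula}). The lattice $\Lat(\M_{ij})$ still contains $\Lat(\M_i)$ and $\Lat(\M_j)$. The first three paragraphs of the proof of Theorem \ref{thm} use no other property of the moduli, and do not use the integrality of $\mb{m}$ or of the errors.
\end{IEEEproof}

\section{Conclusion}\label{sec7}
We have given a short proof of the robust MD-CRT for arbitrary nonsingular integer moduli, over the reconstruction range of \cite{general}. Its only outside ingredient is the existence of a basis for a finitely generated group of rational vectors. Sufficiency follows from one identity among the inverses of the moduli, and necessity follows by subtracting two outputs of the algorithm. The identity also provides an explicit formula that can replace the cascade, with no commutativity or coprimeness assumption, in both the integer and the real-valued settings of \cite{general}.

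\end{document}
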